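# On Quadratic Programs with Far Fewer Nonconvex Variables than Their Rank of Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of nonconvexity of a system of quadratic inequalities is the least number of linear forms that must be fixed to make the system convex. We show that it equals the least number of separated nonconvex variables in a semialgebraic reformulation, but that other reformulations can do far better. For every $n\ge3$ there is a finite (very large) system in $n$ variables, of rank $n-1$, which has an exact reverse convex reformulation with two nonconvex variables and a linear error bound. This gap is the largest possible. For diagonal systems with sufficiently dominant positive coefficients, the least number of nonconvex variables in such a reformulation is given, within one unit, by the broadcast rate of an index coding problem. This leads to a method that branches on parity checks. On an explicit family of polynomial size, the method relaxes the system to accuracy $\varepsilon$ by polynomially many (in $n$ and $1/\varepsilon$) polyhedra of polynomial description. On the same family, a subdivision of the original variable space into convex cells needs at least $2^{n^{1/4}/4}$ cells to reach accuracy $1/(32n^2)$ on every cell.

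**Key words.** Global optimization, separated nonconvex variables, rank of nonconvexity, reverse convex programming, quadratic constraints, branch and bound, index coding.

## Introduction

Decomposition methods of global optimization pay heavily for each nonconvex variable and very little for convex ones. Tuy [17] built a general method on this observation. It applies to constraints of the form

$$(x,y)\in\Omega,\qquad g_j(x)\le l_j(y)\quad(j=1,\dots,j_0),\tag{P}$$

where $\Omega$ is compact and convex, the $g_j$ are continuous and the $l_j$ are affine. Only the nonconvex variables $x\in R^p$ are branched on. A given problem can be put in this form in many ways, and one would like to know how small $p$ can be made.

We study this question for the problem

$$\min\{F_0(z,v):\ (z,v)\in C,\ z\in D,\ Q_i(z)+F_i(z,v)\le0\ \ (i=1,\dots,m)\},\tag{Q}$$

where $D=[0,1]^n$, the $Q_i$ are quadratic forms, the $F_i$ are finite convex functions and $C$ is compact and convex. The usual answer is the *rank of nonconvexity*

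$$r(Q)=\min\{\operatorname{codim}W:\ W\text{ is a subspace of }R^n\text{ on which every }Q_i\text{ is nonnegative}\}.$$

Fixing $r(Q)$ suitable linear forms makes (Q) convex. Counts of this kind underlie low rank optimization [12], the reduction to bilinear programs [10] and approximation algorithms for few negative eigenvalues [18]. Pirani [15] recently determined the best such count among smooth d.c. decompositions of one function. Discretization methods such as those of [4] subdivide the space of $z$ into boxes. Space-filling curves [16] do lower the number of variables, but lose a corresponding amount of regularity.

Our purpose is to show that the rank can overstate the necessary number of nonconvex variables by as much as is conceivable, with no loss of regularity, and that the saving can be used in an algorithm.

In Part I we first prove that the rank is the right answer for semialgebraic reformulations, and that it bounds from below the size of uniformly accurate subdivisions into convex cells. We then construct systems of rank $n-1$ that have a reverse convex formulation with two nonconvex variables and a linear error bound (Theorem 2). This construction is probabilistic and uses a very large number of inequalities.

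Part II treats diagonal forms. When their positive coefficients are large enough, the least number of nonconvex variables is determined within one unit by the broadcast rate of index coding [1, 3] (Theorem 3). A short linear code over a finite field, when one is given, yields an explicit algorithm (Theorem 4). Projective planes provide systems of polynomial size on which this algorithm is polynomial, while uniformly accurate convex subdivisions are exponential in $n^{1/4}$ (Theorem 5). That the choice of field matters greatly for index codes was discovered by Lubetzky and Stav [13]. To our knowledge, the connection with nonconvex variables is new.

All lower bounds concern formulations and relaxations that serve for every choice of the convex data $C,F_i$. They do not bound the number of nodes visited on one particular instance.

We write $|\cdot|$ for the Euclidean norm and $\|t\|$ for the distance from a real number $t$ to the nearest integer.

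## I. Two Nonconvex Variables in Place of $n-1$

### I.1. FORMULATIONS, SUBDIVISIONS AND THE RANK

Fix $w_{\max}\ge\max_i\max_DQ_i$ and put

$$X_\varepsilon=\{(z,w)\in D\times R^m:\ Q_i(z)-\varepsilon\le w_i\le w_{\max}\ \ \forall i\},\qquad X=X_0 .$$

The nonconvex constraints of (Q) can be replaced by $(z,w)\in X$ and $w_i+F_i(z,v)\le0$. Thus all the nonconvexity lies in $X$.

DEFINITION. A *formulation* with $p$ nonconvex variables is a system (P), with $x\in R^p$ and $y$ of any dimension, together with an affine map $(x,y)\mapsto(z,w)$. This map must send $\Omega$ into $D\times(-\infty,w_{\max}]^m$ and the solution set of (P) onto $X$. The formulation is *semialgebraic* if $\Omega$ and the $g_j$ are, and *reverse convex* if the $g_j$ are concave. It is *stable* if, for some constant $\kappa$,

$$Q_i(z)-w_i\le\kappa\max\{0,\ \max_j(g_j(x)-l_j(y))\}\qquad\forall i,\ \forall(x,y)\in\Omega .$$

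We denote by $p(Q)$ the least $p$ in a stable reverse convex formulation.

Stability ensures that the nearly feasible points produced by an algorithm are nearly feasible for (Q). Without it the question is empty. Indeed, if $\varphi$ maps the Cantor set continuously onto $X$, then the convex hull of the points $(x,\varphi(x),t=x^2)$, with the constraint $t\le x^2$, is a formulation with $p=1$.

DEFINITION. An *$\varepsilon$-relaxation* is a finite family of convex sets whose union contains $X$ and lies in $X_\varepsilon$. An *$\varepsilon$-subdivision* is a finite family of convex cells $M$ covering $D$ such that $\operatorname{conv}\{(z,w)\in X:z\in M\}\subset X_\varepsilon$ for each cell.

Subdivisions thus allow boxes, simplices or any other convex cells, each with its tightest convex relaxation.

We shall often use the following identity, valid for every quadratic form and every convex combination $\bar z=\sum\lambda_az^a$:

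$$\sum_a\lambda_aQ_i(z^a)-Q_i(\bar z)=\frac12\sum_{a,b}\lambda_a\lambda_bQ_i(z^a-z^b).\tag{1}$$

In particular, with $Q=(Q_1,\dots,Q_m)$, if the midpoint of $(z,Q(z))$ and $(z',Q(z'))$ lies in $X_\varepsilon$, then

$$Q_i(z-z')\ge-4\varepsilon\quad\forall i.\tag{2}$$

Midpoint arguments of this kind are used for integer variables in [14].

THEOREM 1. (i) *The least number of nonconvex variables in a semialgebraic formulation, stable or not, is $r(Q)$.*

(ii) *Let $1\le\rho\le n$ and $\mu>0$. Suppose that every subspace of codimension $\rho-1$ contains a unit vector $h$ with $\min_iQ_i(h)\le-\mu$. Then every $\varepsilon$-subdivision has at least $(\mu/(4n^2\varepsilon))^{\rho/2}$ cells. If $r(Q)\ge1$, such a $\mu$ exists for $\rho=r(Q)$.*

*Proof.* (i) Let $B$ be a matrix with $r(Q)$ rows such that all $Q_i$ are nonnegative on its kernel. Let $\Omega$ be the convex hull of the points $(x,z,w,t)=(Bz,z,w,|Bz|^2)$ with $(z,w)\in X$, and impose $-|x|^2\le-t$. A convex combination satisfies this constraint only if all its terms have the same $Bz$. By (1) it then projects into $X$. This is a semialgebraic formulation.

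Conversely, take any semialgebraic formulation. By semialgebraic choice [8] there is a semialgebraic map $z\mapsto(x(z),y(z))$ selecting a solution of (P) above $(z,Q(z))$. On some open subset of $D$ the map $x(z)$ is $C^1$ and of constant rank, so its fibres there are manifolds of dimension at least $n-p$. If $x(z)=x(z')$, the midpoint of the two selected solutions also solves (P), and (2) holds with $\varepsilon=0$. Hence all $Q_i$ are nonnegative on a tangent space of a fibre, and $r(Q)\le p$.

(ii) Let $M$ be a cell of positive volume, which we may take closed. By (2), $Q_i\ge-4\varepsilon$ on $M-M$. John's theorem gives a centred ellipsoid $E$ with $E\subset M-M\subset\sqrt n\,E$. Let its semiaxes be $s_1\le\dots\le s_n$.

The last $n-\rho+1$ axes span a subspace in which $E$ contains the ball of radius $s_\rho$. Hence $\mu s_\rho^2\le4\varepsilon$, and $M$ has width at most $(4n\varepsilon/\mu)^{1/2}$ along each of the first $\rho$ axes. By the Cauchy–Binet formula, the matrix of these $\rho$ orthonormal directions has a $\rho\times\rho$ minor of modulus at least $n^{-\rho/2}$. Integrating first over the corresponding $\rho$ coordinates gives $\operatorname{vol}M\le(4n^2\varepsilon/\mu)^{\rho/2}$. Since the cells cover $D$, the bound follows. The last assertion follows from compactness of the Grassmannian. □

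### I.2. FORMULATIONS FROM COLOURINGS

LEMMA 1. *We have $p(Q)\le p$ if and only if there is a bounded map $u:D\to R^p$, not necessarily continuous, such that*

$$Q_i(z-z')\ge-|u(z)-u(z')|^2\qquad\forall i,\ \forall z,z'\in D.\tag{3}$$

*Proof.* Given $u$, let $\Omega$ be the closed convex hull of the points $(x,z,w,t)=(u(z),z,w,|u(z)|^2)$ with $(z,w)\in X$. Impose the single constraint $-|x|^2\le-t$. Applying (1) to $Q_i$ and to $|\cdot|^2$, and using (3), we get

$$Q_i(z)-w_i\le t-|x|^2\quad\text{on }\Omega.\tag{4}$$

So this is a stable reverse convex formulation.

Conversely, given such a formulation, choose a solution $(x(z),y(z))$ above each $(z,Q(z))$. Choose also a subgradient $s(z)$ of the convex function $g=-\sum_jg_j$ at $x(z)$. Both $x(z)$ and $s(z)$ are bounded. Consider the midpoint of the solutions chosen for $z$ and $z'$. Since all $g_j$ are concave, it violates each constraint by at most

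$$\frac{g(x)+g(x')}2-g\Big(\frac{x+x'}2\Big)\le\frac14\langle s-s',x-x'\rangle\le\frac1{16}|(x+s)-(x'+s')|^2 .$$

By stability and (2), the map $u=\frac12\sqrt\kappa\,(x+s)$ satisfies (3). □

The formulation just built can be used in the manner of [17]. On a simplex of diameter $\sqrt\varepsilon$ in $R^p$, linearizing $|x|^2$ causes an error of at most $\varepsilon$. By (4), this gives an $\varepsilon$-relaxation with $O(\varepsilon^{-p/2})$ members.

LEMMA 2. *Let $K>1$ and $C_0>0$, and let $c_1,c_2,\ldots:D\to\{1,\dots,N\}$ be maps such that, for every $L\ge0$,*

$$c_k(z)=c_k(z')\ \ (k=1,\dots,L)\quad\Longrightarrow\quad Q_i(z-z')\ge-C_0K^{-2L}\ \ \forall i.\tag{5}$$

*Then there are $\varepsilon$-relaxations with $O(\varepsilon^{-\log N/(2\log K)})$ members. Moreover, $p(Q)\le p$ for every integer $p$ with $N<K^p$.*

*Proof.* Classify the points $z$ by their first $L$ colours, and take the convex hull of the part of $X$ above each class. By (1) and (5), these at most $N^L$ sets form a $\frac12C_0K^{-2L}$-relaxation. This proves the first claim.

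Grouping $j$ consecutive colours into one replaces $(N,K)$ by $(N^j,K^j)$. We may therefore assume that $K\ge2$ and $N\le(K/4)^p$. Choose points $a_1,\dots,a_N\in[0,1]^p$ at mutual maximum-norm distances at least $4/K$, and set

$$u(z)=\tfrac12K\sqrt{C_0}\,\sum_{k\ge1}K^{1-k}a_{c_k(z)} .$$

If the colours of $z$ and $z'$ first differ at level $L+1$, then

$$|u(z)-u(z')|\ge\tfrac12K\sqrt{C_0}\,K^{-L}\Big(\frac4K-\frac1{K-1}\Big)\ge\sqrt{C_0}\,K^{-L}.$$

If they never differ, (5) gives $Q_i(z-z')\ge0$. In both cases (3) holds. □

The next lemma limits what can be gained. Let $\nu(Q)$ be the largest dimension of a subspace $E$ such that $\min_iQ_i(h)<0$ for every nonzero $h\in E$.

LEMMA 3. *We have $p(Q)\ge\nu(Q)$. If equality holds, then $r(Q)\le\nu(Q)$.*

*Proof.* Put $p=p(Q)$ and $\nu=\nu(Q)$, and take $u$ as in Lemma 1. Write $z=a+b$ with $a\in E$ and $b\in E^\perp$, where $\dim E=\nu$. There are constants $c,c'>0$ such that $\min_iQ_i(a+b)\le-c|a|^2+c'|b|^2$ for all such $a,b$. By (3), $a$ is therefore a Lipschitz function of $(b,u(z))$. Extend this function to a Lipschitz map $\psi:E^\perp\times R^p\to E$, and set $\Psi(b,x)=b+\psi(b,x)$.

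Let $\Sigma$ be the closure of $\{(b,u(z)):z\in D\}$. Since $\Psi(\Sigma)=D$, the set $\Sigma$ has positive $n$-dimensional Hausdorff measure. Thus $n-\nu+p\ge n$.

If $p=\nu$, then $\Sigma$ has positive Lebesgue measure. By Rademacher's theorem, $\Psi$ has a derivative $A$ at some density point of $\Sigma$. On $\Sigma$ we have

$$Q_i(\Psi(b,x)-\Psi(b',x'))\ge-|x-x'|^2 .$$

Approaching the density point within $\Sigma$, asymptotically in a direction $(b,0)$, gives $Q_i(A(b,0))\ge0$. The map $b\mapsto A(b,0)$ is injective, so its image has codimension $\nu$. □

### I.3. THE LARGEST POSSIBLE GAP

We now construct a colouring, with few colours, that excludes a direction from every plane. Colouring by the values of characters is a classical device for Cayley graphs [11]. The difficulty here is to treat all planes at once.

LEMMA 4. *Let $n\ge2$ and $\delta>0$. There exist $K>1$, an integer $N\le K^{1+\delta}$, a map $c:R^n\to\{1,\dots,N\}$ and an open subset $O=-O$ of the unit sphere such that:*

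(a) *$O$ meets every two-dimensional subspace;*

(b) *$c(z+te)\ne c(z)$ whenever $z\in R^n$, $e\in O$ and $1\le t\le K$.*

*Proof.* Choose $\gamma\in(0,1)$ with $(1+2\gamma)/(1-\gamma)\le1+\delta$. Choose integers $J\ge2$ and $b$ with

$$(1+\gamma)\frac{\log4}{\log J}<\frac\gamma4,\qquad b>\frac{8n}\gamma .$$

These numbers stay fixed while a parameter $T$ tends to infinity. Put $d=\lceil(1+\gamma)\log T/\log J\rceil$. For large $T$,

$$J^{-d}\le T^{-1-\gamma},\qquad4^d\le T^{\gamma/4},\qquad(4J)^d\le T^{1+2\gamma}.\tag{6}$$

We use the normalized Fejér kernel

$$f(t)=\Big(\frac{\sin\pi Jt}{J\sin\pi t}\Big)^2 .$$

It is a trigonometric polynomial of degree less than $J$, with constant term $1/J$. It satisfies $0\le f\le1$, and $f(t)\ge1/4$ when $\|t\|\le1/(2J)$.

Let $\xi$ be a random vector with $\mathbf E|\xi|<\infty$ and $\mathbf E\,e^{2\pi i\langle\xi,v\rangle}=0$ for $|v|\ge1$. For example, take the density $|\hat\chi|^2$, where $\chi$ is smooth, has $L^2$ norm one and is supported in the ball of radius $1/2$. Let $\xi_1,\dots,\xi_d$ be independent copies of $\xi$.

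For a plane $V$ through the origin, let $m_V$ be the measure $dv/|v|$ on the annulus $\{v\in V:T^\gamma\le|v|\le T+1\}$. In polar coordinates it is $dt\,d\theta$. Define

$$Y_V=\int\prod_{j=1}^df(\langle\xi_j,v\rangle)\,dm_V(v).$$

*Step 1: a moment bound.* Put $\phi(v_1,\dots,v_a)=\mathbf E\prod_{l\le a}f(\langle\xi,v_l\rangle)$. By independence,

$$\mathbf E\,Y_V^b=\int\phi(v_1,\dots,v_b)^d\,dm_V(v_1)\cdots dm_V(v_b).$$

Given $v_1,\dots,v_{a-1}$, call $v_a$ *resonant* if $|\sum_{l\le a}k_lv_l|\le1$ for some integers $k_l$ with $|k_l|<J$ and $k_a\ne0$. The resonant points lie in at most $(2J)^b$ discs of radius one. Their $m_V$-measure is therefore at most $\pi(2J)^bT^{-\gamma}$.

We always have $\phi(v_1,\dots,v_a)\le\phi(v_1,\dots,v_{a-1})$. If $v_a$ is not resonant, expand each factor $f$ in its Fourier series. All terms with $k_a\neq0$ have expectation zero, so

$$\phi(v_1,\dots,v_a)=J^{-1}\phi(v_1,\dots,v_{a-1}).$$

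Integrating successively in $v_b,\dots,v_1$ and using (6), we obtain

$$\mathbf E\,Y_V^b\le\big(2\pi(T+1)J^{-d}+\pi(2J)^bT^{-\gamma}\big)^b=O(T^{-\gamma b}),$$

uniformly in $V$. By Markov's inequality, $Y_V\ge T^{-\gamma/2}$ has probability $O(T^{-\gamma b/2})$.

*Step 2: choice of the frequencies.* Take a $T^{-2}$-net, with $O(T^{4n})$ elements, in the set of orthonormal pairs of vectors. We have $\gamma b/2>4n$ and $d=O(\log T)$. So for large $T$ the $\xi_j$ can be chosen such that

$$|\xi_j|\le T^{\gamma/8}\ \ \forall j,\qquad Y_V<T^{-\gamma/2}\ \text{ for every plane }V\text{ spanned by a pair of the net}.\tag{7}$$

Let $O$ be the set of unit vectors $e$ such that

$$\max_j\|\langle\xi_j,te\rangle\|>\frac1{4J}\qquad\forall t\in[T^\gamma,T].$$

This set is open and symmetric.

*Step 3: proof of (a).* Suppose that a plane misses $O$, and let $e'_\theta$, $0\le\theta<2\pi$, run over its unit circle. For each $\theta$ there is $t_\theta\in[T^\gamma,T]$ with $\|\langle\xi_j,t_\theta e'_\theta\rangle\|\le1/(4J)$ for all $j$.

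Take a plane $V$ of the net whose unit vectors $e_\theta$ satisfy $|e_\theta-e'_\theta|\le2T^{-2}$. For $t_\theta\le t\le t_\theta+T^{-\gamma/6}$ and large $T$,

$$|\langle\xi_j,te_\theta-t_\theta e'_\theta\rangle|\le T^{\gamma/8}\big(T^{-\gamma/6}+2T^{-1}\big)\le\frac1{4J}.$$

At these points $te_\theta$, the integrand of $Y_V$ is at least $4^{-d}\ge T^{-\gamma/4}$. Hence $Y_V\ge2\pi T^{-5\gamma/12}$, contrary to (7).

*Step 4: proof of (b).* Divide $R/Z$ into $4J$ equal arcs. Let $c(z)$ record which arc contains $T^\gamma\langle\xi_j,z\rangle$, for $j=1,\dots,d$. Put $N=(4J)^d$ and $K=T^{1-\gamma}$. Then (b) follows from the definition of $O$, and $N\le K^{1+\delta}$ follows from (6). □

THEOREM 2. (i) *For every $n\ge3$ and $\delta\in(0,1)$ there is a finite system of quadratic forms on $R^n$, with integer coefficients and one negative eigenvalue each, such that*

$$r(Q)=n-1,\qquad p(Q)=2 .$$

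*It has $\varepsilon$-relaxations with $O(\varepsilon^{-(1+\delta)/2})$ members, whereas every $\varepsilon$-subdivision has at least $c\,\varepsilon^{-(n-1)/2}$ cells, with $c>0$ independent of $\varepsilon$.*

(ii) *For every system, $p(Q)\le1$ implies $r(Q)\le1$, and $r(Q)=n$ implies $p(Q)=n$.*

(iii) *Every pair of integers with $2\le p<r\le n-1$ occurs as $(p(Q),r(Q))$ for a system on $R^n$.*

*Proof.* We begin with (ii). If $r(Q)\ge1$, then $\nu(Q)\ge1$. So $p(Q)\le1$ forces equality in Lemma 3, and $r(Q)\le1$. If $r(Q)=n$, then $\nu(Q)=n$ and $p(Q)\ge n$. The reverse inequality always holds, since a large multiple of $z$ serves as $u$ in (3).

(i) Take $K,N,c,O$ from Lemma 4. Consider the forms

$$\lambda|h|^2-\langle e,h\rangle^2,\qquad e,\lambda\text{ rational},\quad0<\lambda<|e|^2 .$$

Each has one negative eigenvalue and is negative on an open circular double cone. Retain those whose cone lies in the cone over $O$. Since $O$ is open and symmetric, the retained cones cover the cone over $O$. By (a) and compactness of the set of planes, finitely many of them suffice to meet every plane. Clear denominators and call these forms $Q_1,\dots,Q_m$. Then $r(Q)\ge n-1$.

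Set $c_k(z)=c(K^kz/\sqrt n)$. Suppose that $z,z'\in D$ have the same first $L$ colours, and that $Q_i(h)<0$ for $h=z-z'$. Then $h/|h|\in O$. If $|h|>\sqrt n\,K^{-L}$, then $1\le K^k|h|/\sqrt n\le K$ for some $k\in\{1,\dots,L\}$, contrary to (b). Hence $|h|\le\sqrt n\,K^{-L}$, and (5) holds with a suitable $C_0$.

Lemma 2 now gives the relaxations and $p(Q)\le2$. By (ii), $r(Q)=n-1$ and $p(Q)=2$. Theorem 1(ii) gives the bound on subdivisions.

(iii) Take the system of (i) in $r-p+3$ variables. Adjoin $p-2$ new variables, each with the form $-z_j^2$, and $n-r-1$ variables that occur in no form. The rank is then $r$, and $\nu(Q)\ge p-1$. Appending the $p-2$ new variables to $u$ shows that $p(Q)\le p$. If $p(Q)\le p-1$, Lemma 3 would give $r\le p-1$. So $p(Q)=p$. □

REMARKS. (i) Several inequalities are needed for a gap. For a single form, $\nu(Q)$, $p(Q)$ and $r(Q)$ all equal the number of negative eigenvalues, by Lemma 3 and the spectral decomposition.

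(ii) The lower bound in Theorem 1(i) holds, with the same proof, for data definable in any o-minimal structure on the real field [8]. For $n\ge4$, the formulation in Theorem 2(i) therefore cannot be written with finitely many polynomials, exponentials and logarithms. Part II shows that for other systems such hidden formulations can still be approximated by small linear programs.

## II. Diagonal Systems

In this part

$$Q_i(z)=\Lambda\sum_{j\in S_i}z_j^2-\sum_{j\in T_i}z_j^2,\tag{8}$$

where $\Lambda>0$ and $S_i,T_i$ are disjoint subsets of $\{1,\dots,n\}$ with $T_i\neq\emptyset$. Any further convex term can be placed in $F_i$.

### II.1. REDUCTION TO INDEX CODING

DEFINITION [1, 3]. An *index code* over an alphabet $\mathcal A$ of $s\ge2$ letters is a map $c:\mathcal A^n\to\{1,\dots,N\}$ with the following property for each $i$: if $c(a)=c(a')$ and $a,a'$ agree on $S_i$, then they agree on $T_i$. The *broadcast rate* $\beta$ of the pattern $(S_i,T_i)$ is the infimum of $\log N/\log s$ over all index codes.

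In coding terms, receiver $i$ knows the letters in $S_i$, hears $c(a)$, and must recover the letters in $T_i$.

To apply a code to real vectors we use shifted grids, as in [6]. Let $s\ge3$ and $K=s-1$, and identify $\mathcal A$ with the residues modulo $s$. For a level $k\ge1$, a shift $\sigma\in\{0,\dots,n\}$ and a real number $t$, consider the number

$$K^kt-\frac\sigma{n+1}.$$

Let $a_{k\sigma}(t)$ be its integer part modulo $s$. Call $t$ *$(k,\sigma)$-admissible* if its fractional part is at least $1/(n+1)$. Both notions apply to vectors coordinatewise. At a given level each coordinate excludes exactly one shift, so every $z\in R^n$ is admissible for some shift.

LEMMA 5. *Let $c$ be an index code over $s\ge3$ letters, and let $\Lambda\ge n(n+1)^2K^2$. Suppose that, for $k=1,\dots,L$, the points $z,z'\in D$ are both $(k,\sigma_k)$-admissible and $c(a_{k\sigma_k}(z))=c(a_{k\sigma_k}(z'))$. Then $Q_i(z-z')\ge-nK^{-2L}$ for all $i$.*

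*Proof.* Suppose that this fails for some $i$. Put $h=z-z'$ and $\eta=\max_{j\in T_i}|h_j|$. Then $K^{-L}<\eta\le1$, so $K^{-k}<\eta\le K^{1-k}$ for some $k\in\{1,\dots,L\}$.

For $j\in S_i$ we have $\Lambda h_j^2<n\eta^2$, whence $K^k|h_j|<1/(n+1)$. By admissibility, the words $a_{k\sigma_k}(z)$ and $a_{k\sigma_k}(z')$ agree at $j$.

For a $j\in T_i$ attaining $\eta$, we have $1<K^k|h_j|\le K$. The two integer parts then differ by at least $1$ and at most $s-1$, so the words differ at $j$. This contradicts the definition of an index code. □

THEOREM 3. *Let $\beta$ be the broadcast rate of the pattern in (8).*

(i) *For every $\Lambda>0$ we have $p(Q)\ge\beta$. For $\varepsilon\le1/64$, every $\varepsilon$-relaxation has at least $(16\varepsilon)^{-\beta/2}$ members.*

(ii) *For every $\delta>0$ there is $\Lambda_0$, depending on $\delta$ and the pattern, with the following property. If $\Lambda\ge\Lambda_0$, then $p(Q)\le\lfloor\beta\rfloor+1$, and there are $\varepsilon$-relaxations with $O(\varepsilon^{-(\beta+\delta)/2})$ members.*

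*Proof.* (i) Identify a word $a\in\{0,\dots,s-1\}^n$ with the point $a/s\in D$. If two words agree on $S_i$ but not on $T_i$, their points satisfy $Q_i(z-z')\le-1/s^2$.

Take $u$ as in Lemma 1, with $p=p(Q)$, and partition $u(D)$ into $O(s^p)$ sets of diameter less than $1/s$. By (3), the index of the set containing $u(a/s)$ is an index code. Letting $s\to\infty$ gives $\beta\le p$.

Next take $s=\lceil1/(4\sqrt\varepsilon)\rceil$, so that $1/s^2>4\varepsilon$. Assign to $a$ a member of the relaxation containing $(a/s,Q(a/s))$. By (2), this is an index code. It has at least $s^\beta$ values.

(ii) We may assume that $\beta+\delta\le\lfloor\beta\rfloor+1$. Choose a code with $N<s^{\beta+\delta}$. Applying it in parallel to $j$ words replaces $(s,N)$ by $(s^j,N^j)$. So we may assume that $s\ge3$ and $(n+1)N<(s-1)^{\beta+\delta}$.

Put $\Lambda_0=n(n+1)^2(s-1)^2$. Let $c_k(z)$ be the pair $(\sigma,c(a_{k\sigma}(z)))$, where $\sigma$ is the least shift for which $z$ is $(k,\sigma)$-admissible. Lemma 5 gives (5) with $(n+1)N$ colours, and Lemma 2 applies. □

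For large $\Lambda$, Theorem 3 determines $p(Q)$ exactly when $\beta$ is not an integer. Otherwise it leaves the two values $\beta$ and $\beta+1$.

### II.2. A PARITY CHECK METHOD

Suppose that we are given a *linear* index code $c(a)=Ha$. Here $H$ is a $d\times n$ matrix over the field $\mathbb F_s$, with columns $H_1,\dots,H_n$. The residues modulo $s$ are identified with $\mathbb F_s$ by any bijection. Assume that

$$d\le n,\qquad s\ge2n+3,\qquad\Lambda\ge n(n+1)^2s^2 .\tag{9}$$

A linear code remains one over any extension field, so the condition on $s$ can always be met. With $K=s-1$ we have $n+1\le K/2$ and $(1+1/K)^d\le e^{1/2}<2$. Hence

$$(n+1)s^d<K^{d+1}.\tag{10}$$

The method branches on the shifts and on the values of the parity checks at each level. The resulting classes of points $z$ are in general far from convex. However, since the forms are diagonal, the convex hull of a class in the variables $(z_j,z_j^2)$ is a projection of a flow polytope. The network is the trellis of the code [19].

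**ALGORITHM 1**

*Initialization.* Given $\varepsilon\in(0,1)$, let $L$ be the least integer with $K^{2L}\ge n/\varepsilon$. Put $R=\lceil8n\Lambda/\varepsilon\rceil$ and $G=\{0,1/R,\dots,1\}$.

*Iteration,* performed once for each $\sigma\in\{0,\dots,n\}^L$ and $\tau\in(\mathbb F_s^d)^L$.

(1) Form a network with nodes $(j,\tau')$, where $0\le j\le n$ and $\tau'\in(\mathbb F_s^d)^L$. For every $j\ge1$, every $\tau'$, and every $t\in G$ that is $(k,\sigma_k)$-admissible for all $k\le L$, draw an arc with label $t$ from $(j-1,\tau')$ to
$$\big(j,\ \tau'+(a_{k\sigma_k}(t)H_j)_{k\le L}\big).$$

(2) For a nonnegative unit flow from $(0,0)$ to $(n,\tau)$, let $\bar z_j$ and $\zeta_j$ be the flow-weighted sums of $t$ and $t^2$ over the arcs entering layer $j$. Let $Z(\sigma,\tau)$ be the set of $(z,w)\in D\times(-\infty,w_{\max}]^m$ such that, for some such flow,
$$|z_j-\bar z_j|\le\frac1R\ \ \forall j,\qquad w_i\ge\Lambda\sum_{j\in S_i}\zeta_j-\sum_{j\in T_i}\zeta_j-\frac\varepsilon4\ \ \forall i.$$

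(3) Solve the convex program
$$\min\{F_0(z,v):(z,v)\in C,\ (z,w)\in Z(\sigma,\tau),\ w_i+F_i(z,v)\le0\ \forall i\}.$$

*Termination.* Return the best solution found. If every program was infeasible, declare (Q) infeasible.

THEOREM 4. *Assume (9), and put $\mathcal N=(ns^2/\varepsilon)^{(d+1)/2}$. Then $p(Q)\le d+1$. The sets $Z(\sigma,\tau)$ form an $\varepsilon$-relaxation with at most $\mathcal N$ members, each described by a network with at most $n(R+1)\mathcal N$ arcs.*

*Algorithm 1 either correctly declares (Q) infeasible, or returns a point $(z,v)\in C$ with $z\in D$ such that $F_0(z,v)$ does not exceed the optimal value of (Q) and*
$$Q_i(z)+F_i(z,v)\le\varepsilon\quad\forall i.$$

*Proof.* The bound on $p(Q)$ follows from (10) and Lemmas 5 and 2, as in Theorem 3. Since $K^L\le K\sqrt{n/\varepsilon}$, the number of pairs $(\sigma,\tau)$ is $((n+1)s^d)^L\le\mathcal N$. The number of arcs is at most $n(R+1)s^{dL}$.

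The paths from $(0,0)$ to $(n,\tau)$ correspond to the points $z\in G^n$ that are $(k,\sigma_k)$-admissible and satisfy $Ha_{k\sigma_k}(z)=\tau_k$ for all $k\le L$. Every point of $G^n$ arises in this way for some $(\sigma,\tau)$. Moreover, changing each coordinate of a point of $D$ by at most $1/R$, within $D$, changes $Q_i$ by at most $2n\Lambda/R\le\varepsilon/4$. Rounding $z$ to the grid therefore shows that the sets $Z(\sigma,\tau)$ cover $X$.

Conversely, let $(z,w)\in Z(\sigma,\tau)$. The network is acyclic, so the flow is a convex combination of paths. Let $z^a$ be their points and $\lambda_a$ their weights. By (1) and Lemma 5,

$$w_i\ge\sum_a\lambda_aQ_i(z^a)-\frac\varepsilon4\ge Q_i(\bar z)-\frac n2K^{-2L}-\frac\varepsilon4\ge Q_i(z)-\varepsilon .$$

Thus the sets form an $\varepsilon$-relaxation, and the assertions on the output follow. □

If $C$ is a rational polytope and the $F_i$ are rational affine functions, all subproblems are linear programs. For fixed $d$, the running time is then polynomial in the input length, $s$, $\Lambda$ and $1/\varepsilon$, whatever the rank of nonconvexity.

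### II.3. AN EXPLICIT FAMILY

Let $q\ge4$ be a prime power. Index the variables by the $n=q^2+q+1$ points of the projective plane over $\mathbb F_q$. For each line $\ell$ and each point $a\notin\ell$, put

$$Q_{\ell,a}(z)=n^7\sum_{j\notin\ell\cup\{a\}}z_j^2-z_a^2 .\tag{11}$$

There are fewer than $n^2$ such forms. Projective planes were used in [5] to obtain index coding problems of bounded rate.

The next lemma shows that no real linear code of bounded length exists for (11). Its proof follows the spectral method of Forster [9], which was applied to projective planes in [2], and it uses the reweighting idea of [7].

LEMMA 6. *Let $W\subset R^n$ be a subspace of codimension $\rho$, where $8\rho^2\le q$. Then there are a line $\ell$, a point $a\notin\ell$ and a vector $h\in W$ supported on $\ell\cup\{a\}$, with $h_a=1$ and $|h|^2\le2$.*

*Proof.* We may assume that $\rho\ge1$. Write $W=\ker B$, where $B$ has columns $v_1,\dots,v_n\in R^\rho$. Fix $t>0$ and put $\alpha=2\rho/n$. Over $\omega\in(0,1]^n$, minimize

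$$\log\det\Gamma-\alpha\sum_j\log\omega_j,\qquad\text{where }\ \Gamma=tI+\sum_j\omega_jv_jv_j^T .$$

The minimum is attained, because the first term is bounded below and the second tends to infinity as any $\omega_j\to0$. At a minimizer, set

$$P_j=\omega_j\Gamma^{-1/2}v_jv_j^T\Gamma^{-1/2},\qquad A=\sum_jP_j=I-t\Gamma^{-1}.$$

The optimality conditions say that $\operatorname{tr}P_j\le\alpha$, with equality when $\omega_j<1$. Since $\operatorname{tr}A\le\rho$, at least $n/2$ of the weights equal one.

Put $A_\ell=\sum_{j\in\ell}P_j$ and $\theta=(q+1)/n$. There are $n$ lines, each point lies on $q+1$ of them, and two points lie on exactly one. Therefore, in the Frobenius norm,

$$\sum_\ell\|A_\ell-\theta A\|_F^2=q\sum_j(\operatorname{tr}P_j)^2+(1-n\theta^2)\|A\|_F^2\le q\alpha\rho ,$$

where we used $n\theta^2\ge1$. Hence some line $\ell$ satisfies

$$\|A_\ell-\theta A\|_F^2\le\frac{2q\rho^2}{n^2}\le\frac{\theta^2}4 .$$

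For this line,

$$t\Gamma^{-1}+A_\ell\succeq\theta(t\Gamma^{-1}+A)-\frac\theta2I=\frac\theta2I .$$

Since all $\omega_j\le1$, it follows that

$$\Gamma_\ell:=tI+\sum_{j\in\ell}v_jv_j^T\succeq\frac\theta2\,\Gamma .$$

As $q+1<n/2$, there is a point $a\notin\ell$ with $\omega_a=1$. For this point,

$$v_a^T\Gamma_\ell^{-1}v_a\le\frac{2\alpha}\theta=\frac{4\rho}{q+1}\le1 .$$

Put $g=\Gamma_\ell^{-1}v_a$. Define $h_a=1$, $h_j=-\langle v_j,g\rangle$ for $j\in\ell$, and $h_j=0$ elsewhere. Then $Bh=tg$ and

$$t|g|^2+\sum_{j\in\ell}h_j^2=g^T\Gamma_\ell g\le1 .$$

Thus $|h|^2\le2$ and $|Bh|\le\sqrt t$. Finally, let $t\to0$ along a sequence on which $(\ell,a)$ is constant and $h$ converges. □

THEOREM 5. *The system (11) has the following properties.*

(i) *$p(Q)\le4$. For every $\varepsilon\in(0,1)$, Algorithm 1 constructs an $\varepsilon$-relaxation with at most $n^8\varepsilon^{-2}$ members, each the projection of a linear system of size polynomial in $n$ and $1/\varepsilon$.*

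(ii) *Every semialgebraic formulation has more than $n^{1/4}/4$ nonconvex variables.*

(iii) *For $\varepsilon\le1/(32n^2)$, every $\varepsilon$-subdivision has at least $2^{n^{1/4}/4}$ cells.*

*Proof.* (i) Let the columns of the $3\times n$ matrix $H$ be homogeneous coordinates of the points of the plane. Regard $H$ as a matrix over $\mathbb F_s$, with $s=q^3$. If $Hh=0$ and $h$ is supported on $\ell\cup\{a\}$, then applying the linear form that defines $\ell$ gives $h_a=0$. So $H$ is a linear index code with $d=3$.

Since $q\ge4$, we have $s\ge2n+3$. Also $s^2\le n^3$ and $(n+1)^2\le n^3$. Thus (9) holds with $\Lambda=n^7$, and Theorem 4 applies with $\mathcal N\le n^8\varepsilon^{-2}$.

(ii), (iii) Put $\rho=\lfloor\sqrt{q/8}\rfloor+1$. Since $n\le4q^2$, we have $\rho>n^{1/4}/4$. By Lemma 6, every subspace of codimension $\rho-1$ contains a unit vector at which some form (11) is at most $-1/2$. Hence $r(Q)\ge\rho$, and Theorem 1(i) gives (ii). Theorem 1(ii), with $\mu=1/2$, gives at least $(8n^2\varepsilon)^{-\rho/2}\ge2^\rho$ cells. □

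## Conclusion

The rank of nonconvexity is the exact number of nonconvex variables needed by semialgebraic formulations of a quadratic system, and it bounds from below the cost of uniformly accurate convex subdivisions. It is not an intrinsic measure of the nonconvexity of the system. A system of rank $n-1$ may have a stable reverse convex formulation with two nonconvex variables. For diagonal systems with dominant positive coefficients the relevant quantity is a broadcast rate, and a given linear code of fixed length turns the saving into an approximation method that is polynomial in the sense of Section II.2.

We do not know whether a gap as large as that of Theorem 2 can occur with polynomially many inequalities. Nor do we know how to detect such hidden formulations when the forms are not diagonal. The exponents in Theorem 5 are large, and we make no claim about practical efficiency.
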